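\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\co}{\operatorname{co}}
\allowdisplaybreaks

\begin{document}
\title{\bf Lobbyists with Different Present Biases:\\ Dynamic Programming and the Zero-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lobbying game of Lazrak, Wang and Yong when each player has her own discount function, so that the game is no longer zero-sum. The state has any dimension and additive noise, the stakes are Lipschitz functions of the state, and the quadratic effort costs are unequal. With noise and bounded stakes, every pair of $C^2$ discount functions yields a unique equilibrium in bounded closed-loop strategies. Our main results concern \emph{compatible} pairs, whose linear span is closed under differentiation. Two different mixtures of the same two exponentials are an example. For such pairs the game reduces to two Hamilton--Jacobi equations coupled only through zero-order terms. Equilibrium payoffs are then stable uniformly in the noise and converge as the noise vanishes. If the running stake is locally Lipschitz in time and state, the limit is the payoff of an exact pure Markov equilibrium of the deterministic game. For analytic discount functions, compatibility is also necessary for uniform Lipschitz stability. In particular, this stability fails when both players have the same present bias.
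\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, lobbying, heterogeneous discounting, nonzero-sum differential game, vanishing viscosity

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 91A15, 91A23, 49L25

\section{Introduction}

A decision maker who does not discount exponentially disagrees with her future selves (Strotz, 1956). To evaluate a plan, she needs more than the value that her successor assigns to it. She must also know how that value is spread over time. The Bellman equation is therefore replaced by a nonlocal equation, and its solutions can behave badly when there is no noise.

Strategic interaction causes a second difficulty. The values of a nonzero-sum differential game solve a system that is coupled through its gradients. Without noise, this system is generically ill posed in dimension two or more, even with exponential discounting (Bressan, 2011). One would expect a nonzero-sum game between present-biased players to suffer from both problems.

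This paper exhibits a class of such games that suffers from neither. We start from the model of Lazrak, Wang and Yong (2023), in which two lobbyists have opposite stakes and each gains from the effort that the other spends. Those authors solve the scalar linear quadratic game with a common discount function. They leave open the case of different discount functions, where the zero-sum property is lost. We treat that case with Lipschitz stakes, additive noise and unequal effort costs, in any dimension and on any finite horizon.

Our analysis rests on two observations. First, the externality in effort allows a linear change of unknowns that removes the coupling between the gradients from the Hamiltonians. This gives a unique equilibrium for any two $C^2$ discount functions when there is noise and the stakes are bounded (Theorem \ref{t1}). Second, the players evaluate the same stream of payoffs with different weights. Each player's value thus carries information on how the other's value is spread over time. If the span of the two discount functions is closed under differentiation, this information is sufficient and the nonlocal terms disappear. Dynamic programming then holds for the pair of players, even when it holds for neither player alone.

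For these compatible pairs, equilibrium payoffs depend on the stakes in a Lipschitz way, uniformly in the noise, and they have a zero-noise limit (Theorem \ref{t2}). When the running stake is locally Lipschitz in time and state, an exact pure Markov equilibrium of the deterministic game attains the limit (Theorem \ref{t3}). Among analytic discount functions, no other pair has this uniform stability (Theorem \ref{t4}). This is a two-player counterpart of Strotz's characterization of exponential discounting.

{\it Discussion of the literature.} We use the spike variation equilibrium of Ekeland and Lazrak (2006); see also Yong (2012). Lei and Pun (2024) study time-inconsistent games with nondegenerate noise and obtain local well-posedness, with global results for certain classes. For one player, L\"u, Ma and Wang (2026a) prove global well-posedness with uniformly elliptic noise and compact control sets. The closest work on degenerate noise is L\"u, Ma and Wang (2026b). They show that a single player may have no continuous equilibrium, even with smooth data, and construct set-valued solutions. They also show that only multiplicative discounting gives a unique continuous equilibrium for all data. Our results show that a rival with a compatible bias restores a continuous and stable solution. Mixtures of two exponentials were already known to give a system of two equations for one player (Ekeland and Pirvu, 2008; Ekeland and Lazrak, 2010), but that system is coupled through its gradients. Harris and Laibson (2013) obtain a different reduction to optimal control, for one consumer with instantaneous gratification.

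For time-consistent games with noise, Bensoussan and Frehse (2002) and Xing and \v Zitkovi\'c (2018) solve quadratic Nash systems under structural conditions. Linear changes of unknowns are familiar in that literature; Wang (2026) uses one to make a two-player system triangular. Without noise, feedback equilibria have been constructed in some one-dimensional games (Cardaliaguet and Plaskacz, 2003; Bressan and Priuli, 2006), while Bressan and Shen (2004) establish generic ill-posedness. We know of no earlier zero-noise limit theorem for a multidimensional nonlinear game between present-biased players. All proofs are in the Appendix, where we also credit the techniques that we borrow.

\section{The model}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with its augmented filtration.

\medskip\noindent{\bf Objectives and policies.} For a noise level $\sigma\ge0$, the state follows
\begin{equation}\label{state}
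dX(s)=[u_1(s)+u_2(s)]\,ds+\sigma\,dW(s),\qquad X(t)=x\in\R^d,
\end{equation}
where $u_i(s)\in\R^d$ is the effort of Player $i$. One can think of the coordinates of $X$ as $d$ policy issues. The \emph{stakes} are Borel functions $g:\R^d\to\R$ and $\ell:[0,T]\times\R^d\to\R$. We always assume that $\ell(\cdot,0)$ is bounded and that $g$ and all $\ell(t,\cdot)$ are Lipschitz with a common constant $\Lambda$. For a continuous weight $\beta$, let
\[
J[\beta](t,x;u)=\E\Big\{\beta(T-t)g(X(T))+\int_t^T\beta(s-t)\big(\ell(s,X(s))-|u_1(s)|^2+R|u_2(s)|^2\big)ds\Big\}.
\]
Player 1 maximizes $J[\alpha_1]$ and Player 2 minimizes $J[\alpha_2]$. Throughout, $R>0$ and $R\ne1$. We set
\[
r=R^{-1/2},\qquad c=\tfrac12(1-r^2)\ne0 .
\]

\noindent{\bf Closed-loop strategies.} A \emph{strategy pair} is a bounded Borel map $\varphi=(\varphi_1,\varphi_2)$ on $[0,T]\times\R^d$ such that \eqref{state}, with $u_i(s)=\varphi_i(s,X(s))$, has a solution from every $(t,x)$. For $\sigma>0$ the solution always exists and is unique (Veretennikov, 1981), and we identify pairs that agree almost everywhere. For $\sigma=0$, a solution is a Lipschitz path that satisfies the equation at almost every time.

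\medskip\noindent{\bf Discounting.} The discount functions $\alpha_1,\alpha_2\in C^2[0,T]$ are positive, with $\alpha_i(0)=1$. Write $\alpha=(\alpha_1,\alpha_2)^\top$.

\begin{definition}[\bf Compatible discount functions]
The pair $(\alpha_1,\alpha_2)$ is \emph{compatible} if $\alpha'=M\alpha$ on $[0,T]$ for a constant $2\times2$ matrix $M$.
\end{definition}

If $\alpha_1=\alpha_2$, compatibility means exponential discounting. Any two exponentials are compatible. Our leading example is the family used by Lazrak, Wang and Yong,
\begin{equation}\label{mix}
\alpha_i(t)=\lambda_ie^{-\rho t}+(1-\lambda_i)e^{-\gamma t},\qquad\gamma>\rho>0,\quad\lambda_i\in(0,1).
\end{equation}
This pair is compatible exactly when $\lambda_1\ne\lambda_2$. In that case
\[
\alpha_i'=-[\lambda_i\rho+(1-\lambda_i)\gamma]\,\alpha_i+\frac{\lambda_i(1-\lambda_i)(\gamma-\rho)}{\lambda_1-\lambda_2}\,(\alpha_1-\alpha_2).
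\]

\section{Two-Person Games with Arbitrary Discounting}

\subsection{Equilibrium definition}

An \emph{$\e$-deviation} of Player $i$ from $\varphi$ at $(t,x)$ is a solution $(X,u)$ of \eqref{state} in which the opponent follows her strategy throughout, while $u_i$ is bounded, adapted, and equal to $\varphi_i(s,X(s))$ for $s\ge t+\e$.

\begin{definition}[\bf Equilibrium]
A strategy pair $\varphi$ is an \emph{equilibrium} if, for every $(t,x)$ with $t<T$, all closed-loop solutions give the same values $V_i(t,x)=J[\alpha_i]$, and
\[
\limsup_{\e\downarrow0}\ \sup\frac{J[\alpha_1](t,x;u)-V_1(t,x)}{\e}\le0,\qquad
\limsup_{\e\downarrow0}\ \sup\frac{V_2(t,x)-J[\alpha_2](t,x;u)}{\e}\le0 .
\]
The suprema are over the $\e$-deviations of Player 1 and Player 2, respectively. We call $V=(V_1,V_2)^\top$ the \emph{equilibrium payoff}; its second component is Player 2's loss.
\end{definition}

Discontinuous strategies do not make this definition vacuous when $\sigma=0$. A deviator can produce any Lipschitz path $\xi$ on $[t,t+\e]$ by playing $u_i=\xi'-\varphi_j(s,\xi)$, where $j$ is her opponent.

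\subsection{An auxiliary system}

Let $\sigma>0$. Given $\varphi$, write $V[\beta](t,x)$ for the closed-loop value of $J[\beta]$, and $V_i=V[\alpha_i]$. Define
\begin{equation}\label{U}
\beta_\pm=\frac{1\pm r}{2}(\alpha_1\mp r\alpha_2),\qquad U_\pm=V[\beta_\pm]=\frac{1\pm r}{2}(V_1\mp rV_2).
\end{equation}
We abbreviate this as $U=QV$. The matrix $Q$ is invertible because $r\neq1$, and $\beta_\pm(0)=c$. To vectors $a_+,a_-\in\R^d$ we associate the efforts
\begin{equation}\label{effort}
\varphi_1=\frac{a_+}{2(1+r)}+\frac{a_-}{2(1-r)},\qquad\varphi_2=\frac{ra_+}{2(1+r)}-\frac{ra_-}{2(1-r)} .
\end{equation}
They satisfy
\begin{equation}\label{key}
\varphi_1+\varphi_2=\tfrac12(a_++a_-),\qquad c\big(|\varphi_1|^2-R|\varphi_2|^2\big)=\tfrac12\,a_+\cdot a_- .
\end{equation}
In the equation for $U_\pm$, the net cost of effort therefore cancels the cross term produced by the drift.

\begin{proposition}[\bf Characterization and decoupling]\label{p1}
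Let $\sigma>0$. There is at most one equilibrium. A strategy pair is an equilibrium if and only if, almost everywhere,
\begin{equation}\label{foc}
\varphi_1=\tfrac12\nabla V_1,\qquad\varphi_2=-\tfrac1{2R}\nabla V_2,
\end{equation}
that is, \eqref{effort} holds with $a_\pm=\nabla U_\pm$. In that case, almost everywhere,
\begin{equation}\label{dec}
\partial_tU_\pm+\tfrac{\sigma^2}2\Delta U_\pm+\tfrac12|\nabla U_\pm|^2+c\ell+V[\beta_\pm']=0,\qquad U_\pm(T,\cdot)=cg .
\end{equation}
\end{proposition}

\subsection{Well-posedness}

The term $V[\beta'_\pm]$ depends on all future play. With noise, it can be controlled by the size of $U$ alone.

\begin{theorem}[\bf Existence and uniqueness with noise]\label{t1}
Let $\sigma>0$ and let the stakes be bounded. For every pair of discount functions, the game has a unique equilibrium.
\end{theorem}

The original model has multiplicative noise and a quadratic stake, so it lies outside Theorem \ref{t1}. The combinations in \eqref{U} give the following result for it.

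\begin{proposition}[\bf The linear quadratic game]\label{p2}
Let $d=1$, $dX=(u_1+u_2)ds+\sigma X\,dW$, $g(x)=x^2$ and $\ell=0$. Suppose that $R<1$ and $\alpha_2>\sqrt R\,\alpha_1$ on $[0,T]$. Then the system
\begin{gather*}
\partial_sP_i(t,s)+[\sigma^2+2\Theta_1(s)+2\Theta_2(s)]P_i(t,s)+\alpha_i(s-t)[R\Theta_2(s)^2-\Theta_1(s)^2]=0,\\
P_i(t,T)=\alpha_i(T-t),\qquad\Theta_1(s)=P_1(s,s),\qquad\Theta_2(s)=-P_2(s,s)/R,
\end{gather*}
has a unique continuous solution on $0\le t\le s\le T$. The feedbacks $\Theta_i(s)x$ form an equilibrium, in the sense that a fixed square-integrable deviation used on $[t,t+\e)$ gains at most $O(\e^3)$.
\end{proposition}

For the family \eqref{mix}, the hypothesis holds whenever $R<1$ and $\lambda_2\ge\lambda_1$.

\section{Two-Person Games with Compatible Discounting}

\subsection{Dynamic programming and convergence}

Suppose that $\alpha'=M\alpha$ and set $A=QMQ^{-1}$. Since $V[\beta]$ is linear in $\beta$, we have $V[\beta'_\pm]=(AU)_\pm$. Hence \eqref{dec} becomes the local system
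\begin{equation}\label{HJ}
\partial_tU_\pm+\tfrac{\sigma^2}2\Delta U_\pm+\tfrac12|\nabla U_\pm|^2+F_\pm=0,\qquad F_\pm=c\ell+(AU)_\pm,\qquad U_\pm(T,\cdot)=cg .
\end{equation}
For $\sigma\ge0$, a \emph{solution} of \eqref{HJ} is a continuous $U$, Lipschitz in $x$ uniformly in $t$, such that
\begin{equation}\label{rep}
U_\pm(t,x)=\sup_a\E\Big\{cg(Y(T))+\int_t^T\Big(F_\pm(s,Y(s))-\tfrac12|a(s)|^2\Big)ds\Big\}.
\end{equation}
Here $a$ ranges over bounded adapted controls, $dY=a\,ds+\sigma dW$ and $Y(t)=x$. If $\ell$ is continuous, each equation then holds in the viscosity sense.

\begin{theorem}[\bf Uniform stability and the zero-noise limit]\label{t2}
Let the discount functions be compatible. For all stakes and all $\sigma\ge0$, system \eqref{HJ} has a unique solution $U^\sigma$. For $\sigma>0$, the game has a unique equilibrium, and its payoff is $V^\sigma=Q^{-1}U^\sigma$. Define $V^0$ by the same formula. There is $K=K(M,R,T,d)$ such that, for all $\sigma,\tilde\sigma\ge0$ and any two pairs of stakes with Lipschitz constant $\Lambda$,
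\begin{equation}\label{stab}
\|V^\sigma-\tilde V^{\tilde\sigma}\|_\infty\le K\big(\|g-\tilde g\|_\infty+\|\ell-\tilde\ell\|_\infty+\Lambda|\sigma-\tilde\sigma|\big).
\end{equation}
In particular, $\|V^\sigma-V^0\|_\infty\le K\Lambda\sigma$.
\end{theorem}

\subsection{The game without noise}

It remains to show that $V^0$ is an equilibrium payoff. The gradients of $U^0_\pm$ generally have jumps. By \eqref{key}, the state moves with the average of these gradients, so it need not follow an optimal path of either problem in \eqref{rep}. It may meet the jumps, where efforts could oscillate rapidly as $\sigma\to0$. We prove that pure strategies nevertheless attain the limit.

\begin{theorem}[\bf Exact equilibrium of the deterministic game]\label{t3}
Let the discount functions be compatible, and let $\ell$ also be locally Lipschitz in $(t,x)$.
\begin{enumerate}
\item[(i)] The game with $\sigma=0$ has an equilibrium with payoff $V^0$. No $\e$-deviation gains more than $C\e^3$, where $C$ is independent of $(t,x)$ and of the deviation. If both discount functions are exponential, no deviation of any length is profitable.
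\item[(ii)] Fix $(t,x)$. As $\sigma\to0$, the uniform distance from the equilibrium state $X^\sigma$ to the set of paths from $(t,x)$ of deterministic equilibria with payoff $V^0$ tends to zero in probability.
\end{enumerate}
\end{theorem}

For two different exponential rates, part (i) gives a feedback Nash equilibrium in the classical sense for a nonzero-sum differential game in any dimension.

\section{Two-Person Games with Incompatible Discounting}

For $\sigma>0$, let $K(\sigma)\in[1,\infty]$ be the least constant such that
\[
\|V-\tilde V\|_\infty\le K(\sigma)\big(\|g-\tilde g\|_\infty+\|\ell-\tilde\ell\|_\infty\big)
\]
whenever $V$ and $\tilde V$ are equilibrium payoffs at noise level $\sigma$ for stakes with $\Lambda\le1$.

\begin{theorem}[\bf Compatibility is necessary]\label{t4}
Let $\alpha_1,\alpha_2$ be real analytic on $[0,T]$. If they are compatible, then $K(\sigma)$ is bounded. Otherwise $K(\sigma)\to\infty$ as $\sigma\to0$. If $\alpha_1=\alpha_2$ is not exponential, then
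\begin{equation}\label{rate}
\limsup_{\sigma\to0}\ \sigma^{2/3}\log K(\sigma)>0 .
\end{equation}
\end{theorem}

In the family \eqref{mix}, the game is thus uniformly stable exactly when $\lambda_1\neq\lambda_2$. The unstable case is the zero-sum one. This is consistent with the results of Lazrak, Wang and Yong, because the instability comes from oscillating perturbations of the stakes, which a linear quadratic model excludes.

\section{Conclusion}

Different discount functions remove the zero-sum property of the lobbying game, but the externality in effort still separates the two Hamiltonians. When the discount functions are compatible, the two values together also record everything that earlier selves need to know. The game then has a stable solution down to zero noise.

Our results exclude $R=1$, where \eqref{U} is not invertible, and they rely on the players evaluating the same stream with opposite signs. Without noise, we identify the payoff selected by the limit but do not claim that other equilibria are absent. For incompatible pairs, we do not determine whether $V^\sigma$ converges for fixed stakes.

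\section{Appendix}

\subsection{Preliminaries}

Let $\sigma>0$ and fix a strategy pair $\varphi$. Set
\[
v=\varphi_1+\varphi_2,\qquad f=\ell-|\varphi_1|^2+R|\varphi_2|^2,
\]
and let $P_{t,s}$ be the transition operators of the closed-loop state. Constants in this subsection depend on $\varphi$ only through its bound, and on the stakes only through $\Lambda$. Duhamel's formula and Gronwall's inequality give the standard estimates
\begin{equation}\label{grad}
\Lip P_{t,s}h\le C(s-t)^{-1/2}\|h\|_\infty,\qquad\Lip P_{t,s}h\le(1+C\sqrt{s-t})\Lip h .
\end{equation}
We also use the following facts from linear parabolic theory (see Krylov, 1980). Let $G$ be Lipschitz and let $F$ be a running stake plus a bounded Borel function. Then $w=P_{t,T}G+\int_t^TP_{t,s}F(s)ds$ is continuous. For $t<T$ it belongs to $W^{1,2}_{q,\rm loc}$ for every finite $q$, has a bounded continuous gradient, and solves $\partial_tw+\frac{\sigma^2}2\Delta w+v\cdot\nabla w+F=0$. It\^o's formula applies to $w$ along any state process with bounded drift.

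By \eqref{grad}, $\Lip V[\beta](t)\le C\|\beta\|_\infty$. For $\beta\in C^1$, Fubini's theorem gives
\[
V[\beta](t)=\beta(0)P_{t,T}g+\int_t^TP_{t,s}\big(\beta(0)f+V[\beta']\big)(s)\,ds,
\]
and therefore
\begin{equation}\label{lin}
\big(\partial_t+\tfrac{\sigma^2}2\Delta+v\cdot\nabla\big)V[\beta]+\beta(0)f+V[\beta']=0 .
\end{equation}
Now take other stakes and any bounded control, with state $\tilde X$ starting from $(t,x)$, drift $\tilde v$ and running payoff $\tilde f$. Apply It\^o's formula to $V[\beta(s-t+\cdot)](s,\tilde X(s))$ with $t$ fixed. This gives
\begin{multline}\label{diff}
\tilde J[\beta]-V[\beta](t,x)=\E\Big\{\beta(T-t)(\tilde g-g)(\tilde X(T))\\
+\int_t^T\Big(\beta(s-t)(\tilde f-f)+(\tilde v-v)\cdot\nabla V[\beta(s-t+\cdot)]\Big)ds\Big\},
\end{multline}
where functions are evaluated at $(s,\tilde X(s))$.

Let $\Phi(\varphi)$ denote the right-hand sides in \eqref{foc}, set to zero at time $T$. Its value at time $t$ depends only on $\varphi$ on $[t,T]$. For fixed stakes, \eqref{diff} and \eqref{grad} yield
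\begin{equation}\label{contr}
\|\Phi(\tilde\varphi)(t)-\Phi(\varphi)(t)\|_\infty\le C\int_t^T(s-t)^{-1/2}\|\tilde\varphi(s)-\varphi(s)\|_\infty\,ds .
\end{equation}
On any uniformly bounded set of strategy pairs, $\Phi$ is thus $\frac12$-Lipschitz for the norm $\sup_te^{-m(T-t)}\|\varphi(t)\|_\infty$ when $m$ is large.

\subsection{Proof of Proposition \ref{p1}}

We have $\nabla V[\alpha_1(\theta+\cdot)]=\alpha_1(\theta)\nabla V_1+O(\theta)$ uniformly. By \eqref{diff}, the gain from an $\e$-deviation of Player 1 is
\[
\E\int_t^{t+\e}\Big[\alpha_1(s-t)\Big(\big|\varphi_1-\tfrac12\nabla V_1\big|^2-\big|u_1-\tfrac12\nabla V_1\big|^2\Big)+O(\e)|u_1-\varphi_1|\Big]ds .
\]
Under \eqref{foc} this is at most $C\e^3$.

Conversely, let $\varphi$ be an equilibrium. Put $e=|\varphi_1-\frac12\nabla V_1|^2$ and deviate to the feedback $\frac12\nabla V_1$. By Girsanov's theorem, the law of the state on $[t,t+\e]$ is within $O(\sqrt\e)$ in total variation of the law without drift. Hence
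\[
\frac1\e\int_0^\e\E\,e(t+s,x+\sigma W(s))\,ds\to0\qquad\text{for all }t<T\text{ and all }x .
\]
These averages converge to $e$ in $L^1_{\rm loc}$, so $e=0$ almost everywhere. Player 2 is treated in the same way.

Equilibria are therefore the fixed points of $\Phi$, and \eqref{contr} gives uniqueness. Finally, with $a_\pm=\nabla U_\pm$, \eqref{key} gives
\begin{equation}\label{cancel}
v\cdot a_\pm+cf=\tfrac12|a_\pm|^2+c\ell .
\end{equation}
Inserting this in \eqref{lin} with $\beta=\beta_\pm$ proves \eqref{dec}. \qed

\subsection{Proof of Theorem \ref{t1}}

{\bf Step 1: Continuation.} This step does not need bounded stakes. Suppose that $\Phi$ has a fixed point on $[t_0,T]$ bounded by $L$; initially $t_0=T$. The functions $V[\alpha_i(\theta+\cdot)](t_0)$, $0\le\theta\le t_0$, have a Lipschitz constant $L_1$ that depends only on $L$ and the data. Extend $\varphi$ to $[t_0-h,t_0)$ with $|\varphi_i|\le L_2:=(1+r^2)(L_1+1)$. By the Markov property and \eqref{grad}, $\Lip V_i(t)\le L_1+C\sqrt h$ on that interval. For small $h$, depending only on $L$ and the data, $\Phi$ maps the set of such extensions into itself. By \eqref{contr} it is a contraction there. So an equilibrium exists on $[0,T]$ as soon as fixed points on $[t_0,T]$ have a bound independent of $t_0$.

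For any such fixed point, \eqref{dec}, It\^o's formula and completion of the square give \eqref{rep} with $F_\pm=c\ell+V[\beta'_\pm]$.

\medskip\noindent{\bf Step 2: The bound.} We express the nonlocal term through the values of future selves, as Saez-Marti and Weibull (2005) do in discrete time. Let $*$ denote convolution on the half-line. The Volterra equation $\kappa_i+\kappa_i*\alpha_i'=\alpha_i''-\alpha_i'(0)\alpha_i'$ has a continuous solution. Integrating it gives $\alpha_i'=\alpha_i'(0)\alpha_i+\kappa_i*\alpha_i$. By Fubini's theorem,
\[
V[\alpha_i'](t)=\alpha_i'(0)V_i(t)+\int_t^T\kappa_i(s-t)P_{t,s}V_i(s)\,ds .
\]
Thus $\|F_\pm(t)\|_\infty\le C(1+\sup_{s\ge t}\|U(s)\|_\infty)$, with $C$ independent of $\varphi$. By \eqref{rep},
\[
\|U_\pm(t)\|_\infty\le\|cg\|_\infty+\int_t^T\|F_\pm(s)\|_\infty ds .
\]
Gronwall's inequality bounds $U$ and $F$ independently of $t_0$. The function $\psi=e^{U_\pm/\sigma^2}$ solves $\partial_t\psi+\frac{\sigma^2}2\Delta\psi=-F_\pm\psi/\sigma^2$. Its source is bounded and its terminal value is Lipschitz, so the heat kernel gives a uniform bound on $\nabla\psi$. Since $\psi$ is bounded below, $\nabla U$ and $\varphi$ are bounded independently of $t_0$. \qed

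\subsection{Proof of Proposition \ref{p2}}

Put $p_i(t)=P_i(t,t)$, $q=r^2p_2-p_1$, $f=r^2p_2^2-p_1^2$ and $E(t,s)=\exp\int_t^s(\sigma^2-2q)$. The system is equivalent to $p_i=p[\alpha_i]$, where
\[
p[\beta](t)=\beta(T-t)E(t,T)+\int_t^T\beta(s-t)E(t,s)f(s)\,ds .
\]
This Volterra system is locally Lipschitz. It has a unique solution backward from $T$, which continues while it stays bounded.

Both weights $r\alpha_2\pm\alpha_1$ are positive. If $f\ge0$ on $[t,T]$, then $rp_2(t)\pm p_1(t)>0$ and hence $f(t)>0$. Since $f(T)>0$, we obtain $rp_2>|p_1|$ throughout. For $\beta=r^2\alpha_2-\alpha_1>0$ we have $q=p[\beta]$ and $|\beta'|\le C\beta$. Also $(r^2-1)f=q^2-r^2(p_1-p_2)^2$. Therefore
\[
-q'=(\sigma^2-2q)q+(r^2-1)f+p[\beta']\le(\sigma^2+C)q .
\]
So $q$ is bounded. As $q\ge(r^2-r)p_2$, both $p_i$ are bounded and the solution is global.

Finally, apply It\^o's formula to $P_1(t,s)X(s)^2$ and use $P_1(t,s)=\alpha_1(s-t)p_1(s)+O(s-t)$. With $\delta=u_1-\Theta_1X$, Player 1 gains
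\[
\E\int_t^{t+\e}\big[-\alpha_1(s-t)\delta^2+O(\e)|X\delta|\big]ds\le C\e^2\,\E\int_t^{t+\e}X^2ds=O(\e^3).
\]
The same argument applies to Player 2. \qed

\subsection{Proof of Theorem \ref{t2}}

Let $U$ solve \eqref{HJ} on $[t_0,T]$, and let $L(t)=\max_\pm\Lip U_\pm(t)$. Using the same control from two initial points in \eqref{rep} gives $L(t)\le C\Lambda+C\int_t^TL(s)ds$. Hence $L\le C\Lambda$, independently of $\sigma$ and $t_0$. For $\sigma>0$, Step 1 of the proof of Theorem \ref{t1} now gives an equilibrium on $[0,T]$, and $U=QV$ solves \eqref{HJ}. The equilibrium is unique by Proposition \ref{p1}.

Apart from the effort cost, the payoff in \eqref{rep} is a Lipschitz function of the path in the uniform norm, with a constant $L_0\le C\Lambda$. Projecting $a$ onto the ball of radius $L_0$ moves the path by at most $\int(|a|-L_0)^+ds$. It saves at least $L_0$ times that amount in effort. We may therefore restrict \eqref{rep} to $|a|\le L_0$.

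It follows that $U_\pm(t,x)-cg(x)-\int_t^TF_\pm(s,x)ds$ is bounded. Let $\tilde U$ be a solution at noise level $\tilde\sigma$ for stakes at finite uniform distance from $(g,\ell)$. Gronwall's inequality at each fixed $x$ shows that $U-\tilde U$ is bounded. Using the same control in both problems now gives
\[
\|U(t)-\tilde U(t)\|_\infty\le C\big(\|g-\tilde g\|_\infty+\|\ell-\tilde\ell\|_\infty+\Lambda|\sigma-\tilde\sigma|\big)+C\int_t^T\|U(s)-\tilde U(s)\|_\infty ds .
\]
This proves \eqref{stab} for any two solutions, and hence uniqueness. It also shows that $U^\sigma$ converges uniformly as $\sigma\to0$. Passing to the limit in \eqref{rep} gives a solution for $\sigma=0$. \qed

\subsection{Proof of Theorem \ref{t3}}

Write $U=U^0$ and $\mathcal O=(0,T)\times\R^d$. Since controls in \eqref{rep} can be bounded by $L_0$, dynamic programming shows that $U$ is locally Lipschitz in $(t,x)$. So is $F$. At every point of differentiability of $U_\pm$, its equation in \eqref{HJ} holds with $\sigma=0$.

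For $z\in\mathcal O$, let $\Gamma_\pm(z)$ be the set of limits of $\nabla U_\pm(z_n)$, where $z_n\to z$ are points of differentiability of $U_\pm$. These sets are nonempty and uniformly bounded, and they have a closed graph.

\medskip\noindent{\bf Step 1: A chain rule along every path.} This step uses standard semiconcavity arguments (Cannarsa and Sinestrari, 2004). We drop the subscript $\pm$. Let $z=(t,x)$ lie in a compact subset of $\mathcal O$, let $h=(h_0,h')$ be small, and set $\theta=|h|^{1/2}$. Given a path $Y$ from $z$ with $|Y'|\le L_0$, consider the two space-time curves
\[
z^{\pm}(s)=(t+s,Y(t+s))\pm(1-s/\theta)h,\qquad0\le s\le\theta,
\]
continued by $Y$. They start at $z\pm h$, and their running payoffs on this piece are
\[
\int_0^\theta\Big[(1\mp h_0/\theta)F(z^\pm(s))-\frac{|Y'(t+s)\mp h'/\theta|^2}{2(1\mp h_0/\theta)}\Big]ds .
\]
Their sum differs from twice the payoff of $Y$ on this piece by $O(\theta|h|+|h|^2/\theta)$. Taking the supremum over $Y$ gives
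\[
U(z+h)+U(z-h)-2U(z)\ge-C|h|^{3/2}.
\]
Apply this at the midpoint $z+h/2$ and iterate. For every $n$,
\[
U(z+h)-U(z)\ge2^n\big[U(z+2^{-n}h)-U(z)\big]-C'|h|^{3/2}.
\]
Let $n\to\infty$ at points of differentiability, and then take limits of such points. We obtain
\begin{equation}\label{sub}
U(z+h)\ge U(z)+a\cdot h'-\big(\tfrac12|a|^2+F(z)\big)h_0-C'|h|^{3/2}\qquad\text{for all }a\in\Gamma(z).
\end{equation}
Let $\xi$ be a Lipschitz path. At almost every $s$, both $\xi$ and $U(\cdot,\xi(\cdot))$ are differentiable. At such a time, \eqref{sub} with forward and backward increments gives
\begin{equation}\label{chain}
\frac d{ds}U(s,\xi(s))=a\cdot\xi'(s)-\tfrac12|a|^2-F(s,\xi(s))\qquad\text{for \emph{all} }a\in\Gamma(s,\xi(s)).
\end{equation}

We also need the following fact, where $\co$ denotes the convex hull:
\begin{equation}\label{cluster}
\text{if $\sigma_n\downarrow0$ and $x_n\to x$, every cluster point of $\nabla U^{\sigma_n}(t,x_n)$ lies in $\co\Gamma(t,x)$.}
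\end{equation}
With $h_0=0$, the perturbation above changes the control by $\mp h'/\theta$. It applies to $U^\sigma$ with constants independent of $\sigma$. A cluster point $a$ therefore satisfies $U(t,x+h')\ge U(t,x)+a\cdot h'-C'|h'|^{3/2}$. On the other hand, by the definition of $\Gamma$, the upper derivative of $U$ in a spatial direction $e$ is at most $\max_{b\in\Gamma(t,x)}b\cdot e$. Thus $a\cdot e\le\max_{b\in\Gamma(t,x)}b\cdot e$ for every $e$, which proves \eqref{cluster}.

\medskip\noindent{\bf Step 2: The velocity does not oscillate.} Let $S(t,x)$ be the set of Lipschitz paths on $[t,T]$ with $\xi(t)=x$ and
\begin{equation}\label{incl}
\xi'(s)\in\tfrac12\big(\Gamma_+(s,\xi(s))+\Gamma_-(s,\xi(s))\big)\quad\text{for almost every }s .
\end{equation}
The right-hand side need not be convex. Bressan, Cellina and Colombo (1989) solve certain nonconvex inclusions by using a chain rule to turn weak convergence into strong convergence. We adapt that idea, using the chain rules for $U_+$ and $U_-$ together.

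\begin{lemma}\label{l1}
Let $\xi$ be Lipschitz on $I=[t_1,t_2]\subset(0,T)$, and let $a^n_\pm:I\to\R^d$ be measurable and uniformly bounded. Suppose that:
\begin{enumerate}
\item[(a)] $\frac12(a_+^n+a_-^n)\to\xi'$ weakly in $L^2(I)$;
\item[(b)] for both signs, $\frac12\int_Ia_+^n\cdot a_-^n\,ds\to U_\pm(t_2,\xi(t_2))-U_\pm(t_1,\xi(t_1))+\int_IF_\pm(s,\xi(s))ds$;
\item[(c)] for almost every $s$, the cluster points of $a^n_\pm(s)$ lie in $\co\Gamma_\pm(s,\xi(s))$.
\end{enumerate}
Then \eqref{incl} holds on $I$.
\end{lemma}

\begin{proof}
By \eqref{chain}, for almost every $s$ the set $\Gamma_\pm(s,\xi(s))$ lies on a sphere with center $\xi'(s)$. Its radius $\varrho_\pm(s)$ is given by
\[
\tfrac{d}{ds}U_\pm(s,\xi(s))+F_\pm(s,\xi(s))=\tfrac12\big(|\xi'(s)|^2-\varrho_\pm(s)^2\big).
\]
By (a) and (b), $\int_I(a^n_+-\xi')\cdot(a^n_--\xi')\,ds\to-\int_I\varrho_\pm^2\,ds$ for both signs. Consequently
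\begin{multline*}
\int_I|a^n_++a^n_--2\xi'|^2ds+\sum_\pm\int_I\big(\varrho_\pm^2-|a^n_\pm-\xi'|^2\big)ds\\
=\int_I\big[\varrho_+^2+\varrho_-^2+2(a^n_+-\xi')\cdot(a^n_--\xi')\big]ds\to0 .
\end{multline*}
By (c) and bounded convergence, the negative parts of $\varrho_\pm^2-|a^n_\pm-\xi'|^2$ tend to zero in $L^1$. Hence all three integrands on the left tend to zero in $L^1$, and almost everywhere along a subsequence. For almost every $s$, take a cluster point $(a_+,a_-)$ of that subsequence. Its mean is $\xi'(s)$, and $a_\pm$ lies both in $\co\Gamma_\pm$ and on the sphere that contains $\Gamma_\pm$. Strict convexity of the ball gives $a_\pm\in\Gamma_\pm$.
\end{proof}

Extend the paths in $S(t,x)$ by $x$ on $[0,t]$. They have a common Lipschitz constant. Suppose that $(t_n,x_n)\to(t,x)$ and that $\xi_n\in S(t_n,x_n)$ converges uniformly to $\xi$. Choose measurable $a^n_\pm(s)\in\Gamma_\pm(s,\xi_n(s))$ with mean $\xi_n'$. On compact subintervals of $(t,T)$, (a) is immediate, (b) follows from \eqref{chain}, and (c) follows from the closed graph of $\Gamma_\pm$. Thus $S$ has a closed graph and compact values.

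Now let $X^\sigma$ start from $(t,x)$, and put $a^\sigma_\pm=\nabla U^\sigma_\pm(s,X^\sigma(s))$. Then
\[
dX^\sigma=\tfrac12(a_+^\sigma+a_-^\sigma)ds+\sigma dW,\qquad
dU_\pm^\sigma(s,X^\sigma)=\big(\tfrac12a_+^\sigma\cdot a_-^\sigma-F^\sigma_\pm\big)ds+\sigma a^\sigma_\pm\cdot dW .
\]
By Doob's inequality, all the martingale terms stay below $\sqrt\sigma$ in norm on an event $\Omega_\sigma$ of probability at least $1-C\sigma$. Take any $\sigma_n\downarrow0$ and $\omega_n\in\Omega_{\sigma_n}$. The paths $X^{\sigma_n}(\omega_n)$ have a uniformly convergent subsequence. The two identities and \eqref{stab} give (a) and (b), and \eqref{cluster} gives (c). The limit therefore belongs to $S(t,x)$. Hence $S(t,x)\ne\emptyset$ and
\begin{equation}\label{conc}
\sup_{\omega\in\Omega_\sigma}\operatorname{dist}\big(X^\sigma(\omega),S(t,x)\big)\to0 .
\end{equation}

\medskip\noindent{\bf Step 3: Selection of a feedback.} We use Krylov's selection method (Stroock and Varadhan, 1979, Chapter 12). Let $h_1,h_2,\dots$ be bounded continuous functions on $[0,T]\times\R^d$ that include a dense subset of the compactly supported ones. Put $S_0=S$. Let $S_j(t,x)$ be the set of maximizers of $\int_0^Th_j(s,\xi(s))ds$ over $S_{j-1}(t,x)$. These sets are nonempty and compact, and they are Borel in $(t,x)$ by the measurable maximum theorem.

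Each $S_j$ has two properties. The tail after time $s$ of a path $\xi\in S_j(t,x)$ lies in $S_j(s,\xi(s))$. Replacing that tail by any member of $S_j(s,\xi(s))$ gives a member of $S_j(t,x)$. Both properties hold for $j=0$, and they pass from $j-1$ to $j$ because the integral is additive.

The integrals separate paths, so $\bigcap_jS_j(t,x)$ consists of one path $\xi^{t,x}$. It is Borel in $(t,x)$, and its tail after $s$ is the selected path from $(s,\xi^{t,x}(s))$. Any one prescribed path $\xi_0\in S(t,x)$ can be selected by taking $h_1(s,y)=-\min\{1,|y-\xi_0(s)|\}$.

For $z=(t,x)\in\mathcal O$, let $w(z)=\lim_nn[\xi^{t,x}(t+1/n)-x]$ when the limit exists. Define $(a_+(z),a_-(z))$ as the lexicographically least element of $\Gamma_+(z)\times\Gamma_-(z)$ with mean $w(z)$. If there is no such element, take the least element of $\Gamma_+(z)\times\Gamma_-(z)$. Put $a_\pm=0$ at times $0$ and $T$. These maps are bounded and Borel. Define $\varphi$ by \eqref{effort}. By the tail property, $\xi=\xi^{t,x}$ satisfies $\xi'(s)=w(s,\xi(s))$ almost everywhere. By \eqref{incl} and \eqref{key}, it solves the closed-loop equation. So $\varphi$ is a strategy pair.

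\medskip\noindent{\bf Step 4: Verification.} Define $v$ and $f$ from $\varphi$ as before. By \eqref{chain} and \eqref{cancel}, along every Lipschitz path $\xi$ from $(t,x)$,
\[
\frac d{ds}U_\pm=a_\pm\cdot(\xi'-v)-cf-(AU)_\pm .
\]
Let $\mathbf 1=(1,1)^\top$ and $q=Q^{-1}(a_+,a_-)^\top=(2\varphi_1,-2R\varphi_2)^\top$. We have $Q\mathbf 1=c\mathbf 1$ and $\alpha(s)=e^{sM}\mathbf 1$. Multiply by $e^{(s-t)M}Q^{-1}$ and integrate to get
\[
\alpha_i(T-t)g(\xi(T))+\int_t^T\alpha_i(s-t)f\,ds-V_i^0(t,x)=\int_t^T\big(e^{(s-t)M}q\big)_i\cdot(\xi'-v)\,ds .
\]
Every closed-loop solution thus has payoff $V^0$. For an $\e$-deviation of Player 1, $\xi'-v=u_1-\varphi_1$. Also $(e^{(s-t)M}q)_1=2\alpha_1(s-t)\varphi_1+O(\e)$ on $[t,t+\e]$. Her running payoff is $f+|\varphi_1|^2-|u_1|^2$, so her gain is
\[
\int_t^{t+\e}\big[-\alpha_1(s-t)|u_1-\varphi_1|^2+O(\e)|u_1-\varphi_1|\big]ds\le C\e^3 .
\]
For Player 2 the negative term is $-R\alpha_2(s-t)|u_2-\varphi_2|^2$. For two exponentials $M$ can be taken diagonal, and the $O(\e)$ terms vanish. This proves (i). By Step 3, every member of $S(t,x)$ is a path of such an equilibrium, so \eqref{conc} proves (ii). \qed

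\subsection{Proof of Theorem \ref{t4}}

The first assertion follows from Theorem \ref{t2}. For the others, we write functions of time in terms of $\tau=T-t$ and set
\[
\bar\alpha=\frac{\alpha_1-r^2\alpha_2}{1-r^2},\qquad\eta=\alpha_1-\alpha_2 .
\]
These functions have the same span as $\alpha_1,\alpha_2$, and $\bar\alpha(0)=1$, $\eta(0)=0$.

\medskip\noindent{\bf Step 1: Linearization.} Take $g=0$ and $\ell=l(\tau)x_1$, with $l$ Borel and $|l|\le\frac12$. Under any strategy pair that depends only on time, $\nabla V[\beta]=p_\beta e_1$, where $p_\beta=\beta*l$. So \eqref{foc} defines an equilibrium $\varphi^0$ that depends only on time. Let $b(\tau)$ be the first coordinate of a noise-free path under $\varphi^0$.

Fix $\sigma,k>0$, a number $h_0\in\{0,1\}$ and a Borel function $h$ with $|h|\le1$. Consider the stakes
\[
g^\delta=\delta h_0\cos k(x_1-b(0)),\qquad\ell^\delta=\ell+\delta h(\tau)e^{-\sigma^2k^2\tau/2}\cos k(x_1-b(\tau)).
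\]
They have $\Lambda\le1$ for small $\delta$. The associated map $\Phi^\delta$ satisfies $\Phi^\delta(\varphi^0)-\varphi^0=O(\delta)$. It preserves the strategies that depend only on $(t,x_1)$ and have period $2\pi/k$ in $x_1$. By \eqref{contr}, it has a fixed point $\varphi^\delta=\varphi^0+O(\delta)$ in that class. Below, superscripts refer to $\delta$.

The functions $Z_\beta=(V^\delta[\beta]-V^0[\beta])/\delta$ are periodic in $x_1$, and $|Z_{\alpha_i}|\le2K(\sigma)$. By \eqref{foc},
\[
\frac{v^\delta-v^0}\delta=c\nabla Z_{\bar\alpha},\qquad
\frac{f^\delta-f^0}\delta=\frac{\ell^\delta-\ell}\delta-c\,p_{\bar\alpha}\partial_1Z_{\bar\alpha}+\frac{r^2}{4c}p_\eta\partial_1Z_\eta+O(\delta).
\]
Insert these expressions in \eqref{diff}, divided by $\delta$. The integrands are bounded uniformly in $\delta$. By Girsanov's theorem, replacing the law under $\varphi^\delta$ by the Gaussian law under $\varphi^0$ costs $O(\delta)$. Now take the coefficients
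\[
e^{\sigma^2k^2\tau/2}\,\frac k\pi\int_0^{2\pi/k}Z_\beta(\tau,b(\tau)+x_1)e^{-ikx_1}dx_1,\qquad\beta\in\{\bar\alpha,\eta\}.
\]
Up to an error $O(\delta)$, they solve the linear Volterra system
\begin{gather}
y_\beta(\tau)=h_0\beta(\tau)+(\beta*h)(\tau)+ik\int_0^\tau\Big[cN_\beta(\tau,s)y_{\bar\alpha}(s)+\frac{r^2}{4c}\beta(\tau-s)p_\eta(s)y_\eta(s)\Big]ds,\label{volt}\\
N_\beta(\tau,s)=\int_0^s\big[\beta(\tau-s')-\beta(\tau-s)\bar\alpha(s-s')\big]l(s')\,ds' .\notag
\end{gather}
This system does not involve $\sigma$. Letting $\delta\to0$ shows that its solution satisfies
\begin{equation}\label{bound}
|y_{\bar\alpha}|+|y_\eta|\le CK(\sigma)e^{\sigma^2k^2T/2}\qquad\text{for every }\sigma>0,
\end{equation}
with $C=C(R)$. By conjugation, this also holds for $k<0$.

Assume in Steps 2 and 3 that $\liminf_{\sigma\to0}K(\sigma)<\infty$. Only the product $kl$ enters \eqref{volt}. Its solutions are therefore bounded uniformly over all real $k$ and all bounded $l$. We show that this forces compatibility.

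\medskip\noindent{\bf Step 2: The cases $\eta\equiv0$ and $\eta'(0)\ne0$.} Fix $\tau_0\in(0,T)$ and suppose that $p_\eta=0$ on $[\tau_0,T]$. Take $h_0=0$ and $h=\mathbf 1_{[\tau_0,T]}$. Then $y_\beta=0$ before $\tau_0$, and afterwards
\begin{equation}\label{hold}
y_\beta(\tau)=\int_{\tau_0}^\tau\big[\beta(\tau-s)+ikcN_\beta(\tau,s)y_{\bar\alpha}(s)\big]ds .
\end{equation}
Here $N_\beta(s,s)=0$, so $|N_\beta(\tau,s)|\le C(\tau-s)$. The coefficient of $k^j$ in the Neumann series is thus at most $C^{j+1}/(2j)!$ in modulus. Hence $y_\beta(\tau)$ is an entire function of $k$ of order at most $\frac12$. It is bounded on the real line, so it is constant by the Phragm\'en--Lindel\"of and Liouville theorems. Its coefficient of $k$ is
\[
\tfrac{ic}6\,\partial_\tau N_\beta(\tau_0,\tau_0)(\tau-\tau_0)^3+o\big((\tau-\tau_0)^3\big).
\]
We conclude that
\begin{equation}\label{orth}
\partial_\tau N_\beta(\tau_0,\tau_0)=\big([\beta'-\beta'(0)\bar\alpha]*l\big)(\tau_0)=0,\qquad\beta\in\{\bar\alpha,\eta\}.
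\end{equation}

If $\eta\equiv0$, this applies to every $l$ and $\tau_0$. Then $\bar\alpha$ is exponential and the pair is compatible.

Suppose that $\eta'(0)\neq0$. Take any bounded $l$ on $[0,\tau_0]$ with $(\eta*l)(\tau_0)=(\eta'*l)(\tau_0)=0$. Extend it by solving the Volterra equation $p_\eta''=\eta'(0)l+\eta''*l=0$ on $(\tau_0,T]$. Then $p_\eta=0$ there, and \eqref{orth} applies. It follows that $\beta'-\beta'(0)\bar\alpha$ is a linear combination of $\eta$ and $\eta'$ on $[0,\tau_0]$. It vanishes at $0$, so it is a multiple of $\eta$. The multiple is determined by the derivative at $0$ and does not depend on $\tau_0$. Letting $\tau_0\to T$ proves compatibility.

\medskip\noindent{\bf Step 3: The case $\eta\not\equiv0$, $\eta'(0)=0$ is impossible.} Only this step uses analyticity. There are $n\ge2$ and $(\kappa,\mu)\ne(0,0)$ such that
\[
\bar\alpha(s)=e^{\bar\alpha'(0)s}+\kappa s^n+O(s^{n+1}),\qquad\eta(s)=\mu s^n+O(s^{n+1}).
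\]
Take $h_0=1$, $h=0$ and a real $D\in C_c^\infty(0,1)$. Choose $l$ so that $kc\,l(\e\theta)=\e^{-n-2}D^{(n+1)}(\theta)/n!$. Put $H(\theta,s)=\sum_{j=0}^{n-1}D^{(j)}(s)(\theta-s)^j/j!$. As $\e\to0$, locally uniformly,
\[
\e kc\,N_\eta(\e\theta,\e s)\to\mu H(\theta,s),\quad
\e kc\,N_{\bar\alpha}(\e\theta,\e s)\to\kappa[H(\theta,s)-D(s)],\quad
\e kc\,p_\eta(\e s)\to\mu D(s).
\]
Let $\mathcal I$ denote integration from $0$. Then $(y_{\bar\alpha},y_\eta)(\e\,\cdot)$ converges locally uniformly to $(y,\mu\chi)$, where
\[
\chi(\theta)=i\int_0^\theta H(\theta,s)y(s)ds,\qquad y=1+\kappa\chi-i\kappa\,\mathcal I(Dy)+i\omega\,\mathcal I(D\chi),\qquad\omega=\frac{r^2\mu^2}{4c^2}.
\]
Both $y$ and $\mu\chi$ are bounded on $[0,\infty)$, and $y-\kappa\chi$ is constant on $[1,\infty)$. So $\chi$ is bounded. Integration by parts gives $\chi=i[D\,\mathcal Iy-\mathcal I^n(D^{(n)}\mathcal Iy)]$. On $[1,\infty)$ this is a polynomial, which must be constant. Therefore
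\begin{equation}\label{mom}
\int_0^1s^jD^{(n)}(s)\,\mathcal Iy(s)\,ds=0,\qquad0\le j\le n-2 .
\end{equation}
Replace $D$ by $\vartheta D$, and expand the solution as $y=1+\vartheta y_1+\vartheta^2y_2+\cdots$. Each coefficient satisfies \eqref{mom}. We have $\chi=\vartheta\,in\,\mathcal ID+O(\vartheta^2)$, so $y_1=i\kappa(n-1)\mathcal ID$.

If $\kappa\ne0$, take $D=\psi''$ with $0\ne\psi\in C_c^\infty(0,1)$. Then \eqref{mom} gives $\int s^j\psi^{(n+2)}\psi\,ds=0$. Choose $j=0$ for even $n$ and $j=1$ for odd $n$. Integration by parts turns the integral into a nonzero multiple of $\int(\psi^{(m)})^2ds$, with $m=\lfloor n/2\rfloor+1$. This is a contradiction.

If $\kappa=0$, then $\omega>0$ and $y_2=-\frac12\omega n(\mathcal ID)^2$. Taking $D=\psi'$ and $j=0$ gives $\int\psi^{(n)}\psi^2ds=0$ for all $\psi\in C_c^\infty(0,1)$. The first variation of this identity is $2\psi\psi^{(n)}+(-1)^n(\psi^2)^{(n)}=0$. If $\psi=e^s$ on a subinterval, we obtain $2+(-2)^n=0$, which is false for $n\ge2$.

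Steps 2 and 3 prove that $K(\sigma)\to\infty$ for every incompatible analytic pair.

\medskip\noindent{\bf Step 4: Proof of \eqref{rate}.} Let $\eta\equiv0$, with $\bar\alpha$ not exponential. Choose $\tau_0$ and $|l|\le\frac12$ such that $c\,\partial_\tau N_{\bar\alpha}(\tau_0,\tau_0)>0$. There are $\tau_1>\tau_0$ and $m>0$ with $cN_{\bar\alpha}(\tau,s)\ge m(\tau-s)$ for $\tau_0\le s\le\tau\le\tau_1$. Let $G(k)=y_{\bar\alpha}(\tau_1)$, as given by \eqref{hold}. For $k=-i\zeta$ with $\zeta>0$, all terms of the Neumann series are positive, and
\[
G(-i\zeta)\ge(\min\bar\alpha)\,\frac{\sinh\big(\sqrt{m\zeta}\,(\tau_1-\tau_0)\big)}{\sqrt{m\zeta}} .
\]
Suppose that \eqref{rate} fails. Taking $\sigma=\e|k|^{-3/4}$ in \eqref{bound}, with $\e>0$ arbitrary, gives $\log^+|G(k)|=o(|k|^{1/2})$ on the real line. For every $\e>0$, the function $G(k)e^{-\e\sqrt{ik}}$ is then bounded on the real line. It has order at most $\frac12$ in the lower half-plane, so it is bounded there by the Phragm\'en--Lindel\"of theorem. For small $\e$, this contradicts the last display. \qed

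\end{document}
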